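# Integrated Communication and Binary State Detection With a Rate-Limited Backhaul: The Exact Tradeoff for Opposed Channels With a Weak Echo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seo and Lim determined the tradeoff among data rate, false alarm exponent and missed detection exponent for a fixed binary state when the detector is told the whole message. Here the detector receives only a description of rate $R_b$, possibly zero. Alphabets are finite, the sensing transition probabilities are positive, and there is no feedback. We give a single-letter region that is achievable for all such channels and reduces to the known region when $R_b$ is at least the data rate. The main result is a converse for *opposed* sensing channels. This class contains every pair in which one state leaves the detector with noise only, and every binary-input binary-output pair whose members respond to the input in opposite directions. For opposed channels the region is optimal up to a single-letter shift $\Gamma$ of the backhaul rate. It is exact, at all data and backhaul rates, when the echo is weak: the receiver is less noisy than a channel that dominates all exponential tilts of the sensing channels. This covers the fixed-state binary example of Seo and Lim with their parameters. Examples show that exactness can fail if either hypothesis is omitted.

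## I. Introduction

### A. Motivation

In integrated sensing and communication (ISAC), one codeword carries data to a receiver and illuminates a scene for a detector. For a fixed binary state, Seo and Lim [1, Thm. 1] found all achievable triples of data rate and detection exponents. Their detector is, for instance, a second base station that learns the message over a backhaul link. That link must carry all the user's traffic to a terminal that wants only one bit about the scene.

With a slower link the problem changes in kind. A detector that knows the codeword compares two product distributions, so only the composition of the codeword matters. A detector that does not know it compares two mixtures over a subcode, and may profit from any structure in that subcode. A converse must therefore control the large deviations of the output of an arbitrary code.

### B. Main contribution

We extend [1, Thm. 1], for positive sensing channels, to every backhaul rate $R_b\ge0$.

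1. A region $\mathcal R^*(R_b)$ is achieved by a superposition code and an additive threshold test. For $R\le R_b$ it is the region of [1].
2. For opposed sensing channels, no code operates outside $\mathcal R^*(R_b+\Gamma)$, whatever the two communication channels are.
3. For opposed channels with $\Gamma=0$, the region is exact. We give explicit sufficient conditions for both hypotheses, and a closed form in a phase-reversal example.

The converse runs two coupled copies of a subcode, one for each state. It tilts their channels symbol by symbol so that the two outputs nearly agree. The opposedness hypothesis allows the tilts to be chosen causally within both exponent budgets.

### C. Related works

Exact regions for a detector that knows the message appear in [1]–[5] and, for quantum channels with product inputs, in [6].

Less is known without the message. When the receiver itself detects, [4] gives inner bounds, [7] studies detection of a codeword against noise, and [8] finds exact random coding exponents. The closest work is that of Khabbazi Oskouei and Mancini [6, Sec. 10], whose sensor is a separate terminal without the message. They give two inner bounds and one solved example, and their general outer bound is the message-aware region. Estimation of i.i.d. states is studied in [9] for a sensor without the message, where superposition coding is optimal in the degraded case, and in [10] with rate-limited helpers.

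**Table I. Related works on a fixed state**

| | Detector's side information | Result |
|---|---|---|
| [1]–[6] | Whole message | Exact regions |
| [4], [8] | None; the receiver detects | Achievable exponents |
| [6, Sec. 10] | None | Bounds and one solved example |
| This paper | Any rate $R_b$ | Exact for opposed channels with $\Gamma=0$ |

Several tools are borrowed. Using quantized predictive distributions as an auxiliary variable comes from work on asymptotic isoperimetry [11], [12]. For a noiseless receiver and a noise-only state, our formula has the same shape as the one found there. Conditioning on an event at a small cost in divergence follows [13]. The symbolwise coupling is in the spirit of Marton [14].

### D. Organization and notation

Sec. II states the problem. Sec. III gives the theorem, its proof and examples, and Sec. IV concludes.

Logarithms are natural. We write $PV$ for the output distribution of a channel $V$ with input distribution $P$, and $1_x$ for the point mass at $x$. Binary entropy and divergence are $H_2$ and $D_2$.

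## II. Problem Statement

### A. Codes and achievability

The alphabets $\mathcal X,\mathcal Y,\tilde{\mathcal Y}$ are finite. An unknown state $s\in\{0,1\}$ is constant over the block. The receiver's channel $W_s(\tilde y|x)$ and the detector's channel $p_s(y|x)$ are memoryless, and $\tilde Y_s$ denotes the output of $W_s$. We assume
$$p_{\min}:=\min_{s,x,y}p_s(y|x)>0 .$$

A code assigns to each of $M$ equiprobable messages a codeword $x^n(m)$ and a backhaul index $j(m)\in[1:L]$. The receiver estimates $m$ from $\tilde y^n$. The detector sees $(y^n,j)$ and declares state 1 when $y^n$ lies in a set $B_j$. Its error probabilities are
$$P_{\sf FA}(m)=p_0^n(B_{j(m)}|x^n(m)),\qquad P_{\sf MD}(m)=p_1^n(B_{j(m)}^c|x^n(m)).$$

**Definition 1.** A tuple $(R,E_{\sf FA},E_{\sf MD})$ with $R\ge0$ and positive exponents belongs to $\mathcal R(R_b)$ if some sequence of codes has $\log M\ge nR-o(n)$, $\log L\le nR_b+o(n)$, vanishing average decoding error in each state, and
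$$\max_mP_{\sf FA}(m)\le e^{-nE_{\sf FA}+o(n)},\qquad \max_mP_{\sf MD}(m)\le e^{-nE_{\sf MD}+o(n)}.$$

For $R\le R_b$ one may take $j(m)=m$, which is the problem of [1].

### B. Two channel properties

For input distributions $P,P'$, a parameter $\theta\in(0,1)$ and a function $f:\mathcal Y\to\mathbb R$, let
$$\Psi(f)=-(1-\theta)\sum_xP(x)\log\sum_yp_0(y|x)e^{\theta f(y)}-\theta\sum_xP'(x)\log\sum_yp_1(y|x)e^{-(1-\theta)f(y)},$$
and define
$$\Phi_\theta(P,P')=\max_f\Psi(f).\tag{1}$$

**Definition 2.** The pair $(p_0,p_1)$ is *opposed* if there is a real function $\iota$ of input distributions such that, for all $\theta$,
$$\Phi_\theta(P,P')+\Phi_\theta(Q,Q')\ge\Phi_\theta(P,Q')+\Phi_\theta(Q,P')\tag{2}$$
whenever $\iota(P)\le\iota(Q)$ and $\iota(P')\le\iota(Q')$.

For $h:\mathcal Y\to\mathbb R$, the *tilt* $V_s^h$ is the channel with $V_s^h(y|x)\propto p_s(y|x)e^{h(y)}$.

**Definition 3.** An *envelope* is a channel $G$ from $X$ to an output $Z$, not necessarily finite, of which every tilt $V_s^h$ is a degraded version. For a fixed envelope, let
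$$\Gamma=\max_s\ \sup\ \big[I(T;Z)-I(T;\tilde Y_s)\big],\tag{3}$$
where the supremum is over all $P_{TX}$ with $T$ finite and $T-X-(Z,\tilde Y_s)$.

Thus $\Gamma\ge0$, with equality exactly when both $W_s$ are less noisy than $G$. We then call the echo *weak*. Any envelope may be used below, and App. B constructs explicit ones.

## III. Tradeoff With a Rate-Limited Backhaul

Write $P_u=P_{X|U=u}$. Let $\mathcal R^*(R_b)$ be the set of tuples with $R\ge0$ and positive exponents such that
$$R\le\min_sI(X;\tilde Y_s),\tag{4}$$
$$R\le R_b+\min_sI(X;\tilde Y_s|U),\tag{5}$$
$$(1-\theta)E_{\sf FA}+\theta E_{\sf MD}\le\sum_uP_U(u)\,\Phi_\theta(P_u,P_u)\tag{6}$$
for some $\theta\in(0,1)$ and some $P_{UX}$ with $U-X-\tilde Y_s$. By the support lemma [15], it suffices to take $|\mathcal U|\le|\mathcal X|+2$.

**Theorem 1.** *In the setting of Sec. II, let $R_b\ge0$.*

*(a) $\mathcal R^*(R_b)\subseteq\mathcal R(R_b)$. The detector may use the test*
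$$\hat S=1\iff\sum_{i=1}^nf_{u_i}(y_i)\ge n\tau,\tag{7}$$
*where $u^n$ is determined by the backhaul index and $f_u$ attains $\Phi_\theta(P_u,P_u)$.*

*(b) If $(p_0,p_1)$ is opposed, then $\mathcal R(R_b)\subseteq\mathcal R^*(R_b+\Gamma)$. If moreover $\Gamma=0$, then*
$$\mathcal R(R_b)=\mathcal R^*(R_b).$$

The next two propositions, proved in the appendices, make the hypotheses easy to check.

**Proposition 1.** *The pair $(p_0,p_1)$ is opposed in each of these cases.*

1. *One of $p_0(\cdot|x)$, $p_1(\cdot|x)$ does not depend on $x$.*
2. *$\mathcal X=\mathcal Y=\{0,1\}$ and $d_0d_1\le0$, where $d_s=p_s(1|1)-p_s(1|0)$.*

**Proposition 2.** *Some envelope has $\Gamma=0$ in each of these cases.*

1. *Both $W_s$ are noiseless.*
2. *$k^{4|\mathcal Y|}\le1+\sqrt2\,\sigma$. Here $k=\max_{s,x,x',y}p_s(y|x)/p_s(y|x')$, and $\sigma$ is the minimum of $\|vW_s\|_1$ over $s$ and over vectors $v$ with $\sum_xv(x)=0$ and $\|v\|_1=1$.*
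3. *$\mathcal X=\mathcal Y=\{0,1\}$, both odds ratios $\frac{p_s(1|1)p_s(0|0)}{p_s(0|1)p_s(1|0)}$ lie in $[1/\kappa,\kappa]$, and $W_s$ is a binary symmetric channel (BSC) whose crossover probability $\epsilon_s$ satisfies*
$$\frac{(\kappa-1)^2}{3\kappa}\le\frac{(1-2\epsilon_s)^2}{\epsilon_s(1-\epsilon_s)},\qquad s=0,1.\tag{8}$$

**Remark 1.** For $P=P'=1_x$, the maximizer in (1) is the log-likelihood ratio, up to a constant, and
$$\Phi_\theta(1_x,1_x)=-\log\sum_yp_0^{1-\theta}(y|x)\,p_1^\theta(y|x).$$
Since $\Psi$ is linear in $(P,P')$,
$$\Phi_\theta(P,P)\le\sum_xP(x)\Phi_\theta(1_x,1_x).\tag{9}$$
Hence $U=X$ is optimal when $R\le R_b$. Both tilts in Lemma 1 below then equal the geometric mixture of $p_0$ and $p_1$, and Lemma 1(c) turns (6) into the two exponent bounds of [1, Thm. 1].

**Corollary 1.** *Suppose that $(p_0,p_1)$ is opposed, $\Gamma=0$, and no two of the functions $\log\frac{p_1(\cdot|x)}{p_0(\cdot|x)}$ differ by a constant. If a tuple in $\mathcal R(R_b)$ has $R>R_b$, then revealing the whole message allows both exponents to be increased at the same data rate.*

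*Proof.* By (5), some $P_u$ of positive weight is not a point mass. No single $f$ is optimal for two different inputs, so (9) is strict for this $P_u$. Thus (6) holds strictly with $U=X$. ∎

### A. Preliminaries

Let $\Lambda=2\log(1/p_{\min})$.

**Lemma 1.**

*(a) The maximizer $f$ in (1) is unique up to a constant and can be taken with $0\le f\le\Lambda$. The tilts $V_0=V_0^{\theta f}$ and $V_1=V_1^{(1-\theta)(\Lambda-f)}$ satisfy $PV_0=P'V_1$. Their costs*
$$a_\theta(P,P')=D(V_0\|p_0|P),\qquad b_\theta(P,P')=D(V_1\|p_1|P')$$
*are continuous in $\theta$ and satisfy $a_\theta\le\theta\Lambda$, $b_\theta\le(1-\theta)\Lambda$ and $\Phi_\theta=(1-\theta)a_\theta+\theta b_\theta$.*

*(b) Any channels with $PV_0=P'V_1$ satisfy*
$$(1-\theta)D(V_0\|p_0|P)+\theta D(V_1\|p_1|P')\ge\Phi_\theta(P,P').$$

*(c) Let $\bar a_\theta,\bar b_\theta,\bar\Phi_\theta$ be the sums of these quantities over a finite list of pairs $(P,P')$, with common nonnegative weights. For $\alpha,\beta>0$ the following are equivalent.*

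- *(i) $(1-\theta)\alpha+\theta\beta\le\bar\Phi_\theta$ for some $\theta$.*
- *(ii) No $\theta$ has both $\alpha>\bar a_\theta$ and $\beta>\bar b_\theta$.*
- *(iii) Some $\theta$ has both $\alpha\le\bar a_\theta$ and $\beta\le\bar b_\theta$.*

*Proof.* (a) The function $\Psi$ is unchanged by adding a constant to $f$, and is strictly concave modulo constants. Also
$$\Psi(f)\le\log(1/p_{\min})-\theta(1-\theta)(\max f-\min f).$$
So the maximizer exists and is unique modulo constants. The gradient of $\Psi$ is $\theta(1-\theta)(P'V_1-PV_0)$, which gives $PV_0=P'V_1$.

This equation reads $e^{f(y)}=m_1(y)/m_0(y)$, where $m_s$ is a nonzero nonnegative combination of the rows of $p_s$. Each $m_s$ varies by at most a factor $1/p_{\min}$, so $\max f-\min f\le\Lambda$. The bounds on $a_\theta,b_\theta$ follow. Uniqueness and compactness give continuity in $\theta$.

For any channel $V$, the variational formula for divergence gives
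$$D(V\|p_s|P)\ge\sum_y(PV)(y)h(y)-\sum_xP(x)\log\sum_yp_s(y|x)e^{h(y)},$$
with equality for $V=V_s^h$. Apply it with $h=\theta f$ to $(V_0,P)$ and with $h=-(1-\theta)f$ to $(V_1,P')$. In the weighted sum, the terms linear in $f$ cancel. This proves (b) and the last identity in (a).

(c) Part (b), applied to the tilts of any other parameter value, gives (i)⇒(ii). Part (a) gives (iii)⇒(i). Under (ii), the relatively closed sets $\{\alpha\le\bar a_\theta\}$ and $\{\beta\le\bar b_\theta\}$ cover $(0,1)$. The first omits all $\theta$ near 0, and the second omits all $\theta$ near 1. Both are therefore nonempty, and they meet by connectedness. This is (iii). ∎

Since $f$ may be restricted to $[0,\Lambda]^{\mathcal Y}$, the function $\Phi$ is jointly continuous. It extends continuously to $\theta\in\{0,1\}$ with value 0.

**Lemma 2.** *Let $G'$ be a channel with finite output alphabet $\mathcal Z$ that is degraded from the envelope. Let $(X^n,Z^n)$ have any law with*
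$$D(P_{Z^n|X^n}\|G'^n|P_{X^n})\le n\eta,\qquad\eta\le\tfrac12.$$
*Let $\tilde Y^n$ be the output of $W_s^n$, independent of $Z^n$ given $X^n$. Then*
$$I(X^n;\tilde Y^n)\le\sum_iI(X_i;\tilde Y_i|Z^{i-1})+n\Gamma+n\,\omega\big(\sqrt{\eta/2}\big),$$
*where $\omega(e)=H_2(e)+e\log|\mathcal Z|$.*

*Proof.* Put $T_i=\tilde Y_{i+1}^n$. The Csiszár sum identity [15] states that $\sum_iI(Z^{i-1};\tilde Y_i|T_i)=\sum_iI(T_i;Z_i|Z^{i-1})$. Together with $H(\tilde Y^n)=\sum_iH(\tilde Y_i|T_i)$, it gives
$$H(\tilde Y^n)=\sum_i\big[H(\tilde Y_i|Z^{i-1})+I(T_i;Z_i|Z^{i-1})-I(T_i;\tilde Y_i|Z^{i-1})\big].$$

Given $(X^n,Z^{i-1})$, and independently of $\tilde Y^n$, couple $Z_i$ maximally with a variable $Z_i'\sim G'(\cdot|X_i)$. Let $e_i=\Pr(Z_i\ne Z_i')$. Fano's inequality, followed by (3) for each value of $Z^{i-1}$, gives
$$I(T_i;Z_i|Z^{i-1})\le I(T_i;Z_i'|Z^{i-1})+\omega(e_i)\le I(T_i;\tilde Y_i|Z^{i-1})+\Gamma+\omega(e_i).$$
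By the chain rule and Pinsker's inequality, $\frac1n\sum_ie_i\le\sqrt{\eta/2}$. The function $\omega$ is concave, and is increasing on $[0,\frac12]$. Subtracting $H(\tilde Y^n|X^n)=\sum_iH(\tilde Y_i|X_i,Z^{i-1})$ finishes the proof. ∎

### B. Achievability Proof

Fix $P_{UX}$ and $\theta$ satisfying (4)–(6). For $\delta>0$, put $R'=(R-\delta)^+$, $R_1=\min(R',R_b)$ and $R_2=R'-R_1$.

Draw $\lfloor e^{nR_1}\rfloor$ cloud centers $u^n(j)$ i.i.d. from $P_U$. Around each, draw $\lfloor e^{nR_2}\rfloor$ codewords through $P_{X|U}$. The backhaul carries $j$. The receiver looks for a unique pair $(u^n,x^n)$ that is jointly typical with $\tilde y^n$ for at least one $s$.

By (5), either $R_2=0$ or $R_2<\min_sI(X;\tilde Y_s|U)$. By (4), either $R'=0$ or $R'<\min_sI(X;\tilde Y_s)$. These are the standard conditions for superposition decoding. The packing lemma [15, Lemma 3.1] holds for an arbitrarily distributed received sequence, so it applies to each true state and each tested state. Hence the decoding error vanishes for every small enough typicality parameter $\varepsilon$. Fix a good codebook and delete the vanishing fraction of messages whose pair $(u^n,x^n)$ is atypical.

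Define
$$K_0=\sum_{u,x}P_{UX}(u,x)\log\sum_yp_0(y|x)e^{\theta f_u(y)},$$
$$K_1=\sum_{u,x}P_{UX}(u,x)\log\sum_yp_1(y|x)e^{-(1-\theta)f_u(y)}.$$
For every remaining message, the Chernoff bound applied to (7) gives
$$P_{\sf FA}(m)\le e^{-n(\theta\tau-K_0-O(\varepsilon))},\qquad P_{\sf MD}(m)\le e^{-n(-(1-\theta)\tau-K_1-O(\varepsilon))}.$$
Choose $\tau$ so that $\theta\tau-K_0=E_{\sf FA}$. The right side of (6) equals $-(1-\theta)K_0-\theta K_1$, so $-(1-\theta)\tau-K_1\ge E_{\sf MD}$. Letting $\varepsilon$ and $\delta$ tend to zero along a diagonal sequence proves part (a). ∎

### C. Converse Proof

Let $(p_0,p_1)$ be opposed and $(R,E_{\sf FA},E_{\sf MD})\in\mathcal R(R_b)$. Fix $\delta\in(0,1/20)$. Constants in $O(\delta)$ depend only on $p_{\min}$ and $|\mathcal Y|$. All other asymptotic notation refers to $n\to\infty$ with $\delta$ fixed.

**Step 1: A subcode with one decision region.** Each message has two decoding error probabilities and two detection error probabilities. By Markov's inequality, at least half of the messages have all four at most eight times their averages. For large $n$, these messages have distinct codewords. Keep those of the most frequent type $P_n$. Fano's inequality and concavity of mutual information give
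$$R\le I(P_n,W_s)+o(1),\qquad s=0,1.\tag{10}$$

Among these codewords, keep those with the most frequent backhaul index. Call this subcode $\mathcal C$ and its decision region $B$. Then $\log|\mathcal C|\ge n(R-R_b)-o(n)$, and every $x^n\in\mathcal C$ satisfies
$$p_0^n(B|x^n)\le e^{-nE_{\sf FA}+o(n)},\qquad p_1^n(B^c|x^n)\le e^{-nE_{\sf MD}+o(n)}.\tag{11}$$
The maximal decoding error on $\mathcal C$ vanishes. So $H(X^n|\tilde Y_s^n)=o(n)$ uniformly over all laws of $X^n$ on $\mathcal C$.

**Step 2: Labels.** Let $\mathcal H$ be the finite set of functions $h:\mathcal Y\to\delta\mathbb Z\cap[0,\Lambda]$, and let $\lfloor h\rfloor$ denote rounding down to this grid. The entries of $V_s^h$ and $V_s^{\lfloor h\rfloor}$ differ by at most a factor $e^\delta$.

From the output of the envelope, simulate for each $s$ and each $h\in\mathcal H$ a symbol $Z[s,h]$ with law $V_s^h(\cdot|x)$. From now on, $Z$ denotes the tuple of these symbols. It has a finite alphabet $\mathcal Z$, and its channel $G'$ is degraded from the envelope.

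Let $\mathsf P$ be the law under which $X^n$ is uniform on $\mathcal C$ and $Z^n$ is the output of $G'^n$. Let $\rho_i$ be the conditional law of $Z_i$ given $Z^{i-1}$. Fix a finite $\delta$-net $\mathcal U$, in $\ell_1$, of the distributions on $\mathcal Z$. The *label* $U_i$ is a point of $\mathcal U$ nearest to $\rho_i$, chosen as a function of $Z^{i-1}$.

For each $(u,x,z)$, consider the sums
$$\sum_i\mathbf 1\{U_i=u,X_i=x\}\big(\mathbf 1\{Z_i=z\}-G'(z|x)\big),\qquad\sum_i\mathbf 1\{U_i=u\}\big(\mathbf 1\{Z_i=z\}-\rho_i(z)\big).$$
They are martingales with bounded increments, for the filtrations $\sigma(X^n,Z^i)$ and $\sigma(Z^i)$ respectively. With probability tending to one, all of them are at most $n^{2/3}$ in absolute value.

Partition that event by the joint type of $(U^n,X^n,Z^n)$. Let $\mathcal E$ be the most probable cell and $\mu_n$ its type. Then
$$\log\frac1{\mathsf P(\mathcal E)}=O(\log n).$$

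Pass to a subsequence on which $\mu_n\to\mu$. Set $P_u=\mu_{X|U=u}$, choosing $P_u$ arbitrarily if $\mu(u)=0$. For $\mu(u)>0$, the first family of sums gives $\mu_{Z|U=u}=P_uG'$, and the second gives $\|\mu_{Z|U=u}-u\|_1\le\delta$. Therefore, on $\mathcal E$,
$$\|\rho_i-P_{U_i}G'\|_1\le2\delta\tag{12}$$
except at the $o(n)$ indices where $\mu(U_i)=0$.

**Step 3: The rate bounds.** Let $\mathsf P'=\mathsf P(\cdot|\mathcal E)$, so that $D(\mathsf P'\|\mathsf P)=O(\log n)$. The chain rule has three consequences.

- Under $\mathsf P'$, we have $H(X^n)\ge\log|\mathcal C|-O(\log n)$.
- Lemma 2 applies to $\mathsf P'$ with $\eta=o(1)$.
- If $\rho_i'$ is the law of $Z_i$ given $Z^{i-1}$ under $\mathsf P'$, then Pinsker's inequality gives
$$\sum_i\mathsf E'\|\rho_i'-\rho_i\|_1=o(n).\tag{13}$$

Under $\mathsf P'$, the joint type of $(U^n,X^n)$ is always the $(U,X)$ marginal of $\mu_n$. Since $U_i$ is a function of $Z^{i-1}$, concavity bounds the sum in Lemma 2 by $nI_{\mu_n}(X;\tilde Y_s|U)$. Combining this with Step 1 and (10), we obtain in the limit
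$$R\le I_\mu(X;\tilde Y_s),\qquad R\le R_b+\Gamma+I_\mu(X;\tilde Y_s|U),\qquad s=0,1.\tag{14}$$

**Step 4: A causal choice of tilts.** Suppose that $\alpha,\beta>0$ satisfy
$$(1-\theta)\alpha+\theta\beta>\sum_u\mu(u)\Phi_\theta(P_u,P_u)\quad\text{for all }\theta\in(0,1).\tag{15}$$
Steps 4–7 will show that
$$E_{\sf FA}\le\alpha+\gamma\quad\text{or}\quad E_{\sf MD}\le\beta+\gamma,\qquad\text{where }\gamma=H_2(10\delta)+O(\delta).\tag{16}$$

By Lemma 1(c), (15) is equivalent to two strict inequalities at a single $\theta$. It therefore also holds with $\mu_n$ in place of $\mu$, for large $n$.

Two label sequences, each containing $u$ exactly $n\mu_n(u)$ times, will be revealed one pair $(u_{0,i},u_{1,i})$ at a time. We claim that $\theta_i$ can be chosen from the first $i$ pairs so that
$$\sum_ia_{\theta_i}(P_{u_{0,i}},P_{u_{1,i}})<n\alpha,\qquad\sum_ib_{\theta_i}(P_{u_{0,i}},P_{u_{1,i}})<n\beta.\tag{17}$$

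Order the labels by $\iota(P_u)$, breaking ties in a fixed way. By (2), removing an inversion from a matching of two lists cannot decrease the sum of $\Phi_\theta$. So the sorted matching maximizes this sum, for all $\theta$ at once.

Start with budgets $(\alpha_1,\beta_1)=(n\alpha,n\beta)$. We maintain the following invariant: the budgets are positive, and for every $\theta$ the number $(1-\theta)\alpha_i+\theta\beta_i$ exceeds the sum of $\Phi_\theta$ over the sorted matching of the labels not used before time $i$. This holds at $i=1$, where the sorted matching is diagonal.

When pair $i$ arrives, match its two labels to each other and sort the rest. This matching has no larger sum, for any $\theta$. By Lemma 1(c), there is a $\theta_i$ at which $\alpha_i$ exceeds its total $a$-cost and $\beta_i$ exceeds its total $b$-cost. Subtract the two costs of pair $i$ from the budgets. The new budgets strictly exceed the costs of the sorted rest at $\theta_i$, so Lemma 1(c) restores the invariant. The final budgets are positive, which proves (17).

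**Step 5: Coupling two copies.** We construct sequences $Z_0^n$ and $Z_1^n$, each with the law of $Z^n$ under $\mathsf P'$.

At time $i$, the two pasts determine the labels $U_{0,i},U_{1,i}$, and hence $\theta_i$. Lemma 1(a) supplies tilts whose output distributions agree for the input distributions $P_{U_{0,i}}$ and $P_{U_{1,i}}$. Round the two tilting functions down to $h_{0,i},h_{1,i}\in\mathcal H$, and define
$$Y_{s,i}=Z_{s,i}[s,h_{s,i}].$$
Draw each $Z_{s,i}$ from $\rho_i'$, evaluated at its own past, so that $Y_{0,i}$ and $Y_{1,i}$ are maximally coupled. Each copy has the required law, so its labels have the counts assumed in Step 4. Finally, draw $X_s^n$ from $\mathsf P'(\cdot|Z_s^n)$ with fresh randomness. Call the joint law $\mathsf Q$.

For each copy, (12) and the rounding each move the law of $Y_{s,i}$ by at most $\delta$ in total variation. By (13), the expected Hamming distance between $Y_0^n$ and $Y_1^n$ is thus at most $4\delta n+o(n)$. For large $n$,
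$$\mathsf Q\big(d_H(Y_0^n,Y_1^n)\le10\delta n\big)\ge\tfrac12.\tag{18}$$

**Step 6: Change of measure.** We show that, uniformly over sets $\mathcal A\subseteq\mathcal Y^n$,
$$\mathsf Q(Y_0^n\in\mathcal A)\le o(1)+e^{n(\alpha+O(\delta))}\max_{x^n\in\mathcal C}p_0^n(\mathcal A|x^n).\tag{19}$$
Exchanging the copies gives the same bound for $(Y_1^n,\beta,p_1)$.

Under $\mathsf Q$, the law of $(X_0^n,Z_0^n,Z_1^n)$ has the form
$$\mathsf P'(x^n,z_0^n)\prod_i\pi_i(z_{1,i}|z_0^i,z_1^{i-1})$$
for some kernels $\pi_i$. Extend $\pi_i$ and $h_{0,i}\in\mathcal H$ arbitrarily to histories of probability zero. Let $\bar{\mathsf Q}$ be the law obtained by replacing $\mathsf P'$ with $\mathsf P$. Then $\mathsf Q\le\bar{\mathsf Q}/\mathsf P(\mathcal E)$ on these variables.

Because the kernels are causal, $\bar{\mathsf Q}$ has two properties:

- Given $X_0^n$ and both pasts, $Z_{0,i}$ has law $G'(\cdot|X_{0,i})$.
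- Given both pasts alone, $Z_{0,i}$ has law $\rho_i$.

Consider the log-likelihood ratio
$$\ell=\sum_i\log\frac{V_0^{h_{0,i}}(Y_{0,i}|X_{0,i})}{p_0(Y_{0,i}|X_{0,i})}.$$
To estimate it, we express its mean through $Z$ alone. Differentiating $\log\sum_yp_0(y|x)e^{\lambda h(y)}$ in $\lambda$ shows that
$$D\big(V_0^h(\cdot|x)\|p_0(\cdot|x)\big)=\sum_yV_0^h(y|x)h(y)-\int_0^1\sum_yV_0^{\lambda h}(y|x)h(y)\,d\lambda.\tag{20}$$
For $h\in\mathcal H$, define
$$\psi_h(Z)=h(Z[0,h])-\int_0^1h\big(Z[0,\lfloor\lambda h\rfloor]\big)\,d\lambda.$$
This function is bounded by $\Lambda$. For every $x$, its mean under $G'(\cdot|x)$ equals (20) up to $O(\delta)$.

Write $\psi_i=\psi_{h_{0,i}}$ and $\bar\psi_i=\sum_z\rho_i(z)\psi_i(z)$. By the first property, the terms of $\ell-\sum_i\psi_i(Z_{0,i})$ have conditional means $O(\delta)$. By the second, $\sum_i[\psi_i(Z_{0,i})-\bar\psi_i]$ is a martingale. All increments are bounded. Two applications of Azuma's inequality give
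$$\ell\le\sum_i\bar\psi_i+nO(\delta)+2n^{2/3}$$
outside an event of $\bar{\mathsf Q}$-probability $e^{-\Omega(n^{1/3})}$. That event has $\mathsf Q$-probability $o(1)$, since $1/\mathsf P(\mathcal E)$ is polynomially bounded.

By (12), $\mathsf Q$-almost surely,
$$\bar\psi_i=a_{\theta_i}(P_{U_{0,i}},P_{U_{1,i}})+O(\delta)$$
at all but $o(n)$ indices. Hence (17) gives $\ell\le n(\alpha+O(\delta))$ with $\mathsf Q$-probability tending to one.

Finally, the first property and successive conditioning give, for each $y^n$,
$$\mathsf E_{\bar{\mathsf Q}}\big[\mathbf 1\{Y_0^n=y^n\}e^{-\ell}\,\big|\,X_0^n\big]=p_0^n(y^n|X_0^n).$$
Sum over $y^n\in\mathcal A$, restrict to the event $\ell\le n(\alpha+O(\delta))$, and use $\mathsf Q\le\bar{\mathsf Q}/\mathsf P(\mathcal E)$. This proves (19).

**Step 7: Conclusion.** Let $B^+$ be the set of sequences within Hamming distance $10\delta n$ of $B$. Counting neighbors and using positivity gives
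$$p_0^n(B^+|x^n)\le e^{n[H_2(10\delta)+10\delta\log(|\mathcal Y|/p_{\min})]}\,p_0^n(B|x^n).$$
By (18),
$$\mathsf Q(Y_0^n\in B^+)+\mathsf Q(Y_1^n\in B^c)\ge\tfrac12.$$
If both inequalities in (16) failed, then (11) and (19) would make both terms vanish. This proves (16).

For small $\delta$, the numbers $\alpha=E_{\sf FA}-2\gamma$ and $\beta=E_{\sf MD}-2\gamma$ are positive and violate (16). They must therefore violate (15). So some $\theta$ satisfies
$$(1-\theta)E_{\sf FA}+\theta E_{\sf MD}\le\sum_u\mu(u)\Phi_\theta(P_u,P_u)+2\gamma.\tag{21}$$

By the support lemma, reduce $U$ to $|\mathcal X|+2$ values while preserving (14) and (21). Let $\delta\to0$ along a subsequence on which $P_{UX}$ and $\theta$ converge. The limit of $\theta$ lies in $(0,1)$, because both exponents are positive and $\Phi_0=\Phi_1=0$. The tuple thus belongs to $\mathcal R^*(R_b+\Gamma)$. ∎

**Remark 2.** Step 1 uses only averages over messages. Theorem 1 therefore also holds when the maxima in Definition 1 are replaced by averages.

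### D. Numerical Examples

In the first three examples, the receiver sees a BSC($p$) in both states, with capacity $C=\log2-H_2(p)$. The sensing noise $N_i$ is Bern($q$), and $0<p,q<\frac12$.

**Multiplicative state.** Let $Y_i=Sx_i\oplus N_i$, as in [1], [2]. The pair is opposed, and $\kappa=((1-q)/q)^2$. Condition (8) becomes
$$\frac{(1-2q)^2}{3q^2(1-q)^2}\le\frac{(1-2p)^2}{p(1-p)}.\tag{22}$$
For the values $p=0.1$, $q=0.2$ used in [1], the two sides are about $4.69$ and $7.11$. Theorem 1 then gives the whole region for every $R_b$.

At $R=C$ and $R_b=0$, (5) forces every $P_u$ to be uniform. Put
$$v_0=\frac q{q+(1-q)e^c},\qquad v_1=\frac{1-q}{1-q+qe^c}.$$
By Lemma 1, the boundary is
$$E_{\sf FA}=D_2\Big(\frac{v_0+v_1}2\Big\|q\Big),\qquad E_{\sf MD}=\frac{D_2(v_0\|q)+D_2(v_1\|1-q)}2,$$
over $c>0$ with $(v_0+v_1)/2>q$. For the values above, the best common exponent is about $0.065$ nats. With the whole message it is about $0.112$ nats.

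**Phase reversal.** Let $Y_i=x_i\oplus S\oplus N_i$. The pair is opposed, with the same $\kappa$. If the detector has the whole message, the exponents do not depend on the data rate. A limited backhaul creates a tradeoff.

**Corollary 2.** *For the phase-reversal channel under (22), let $0\le R\le C$ and $R-R_b<C$. Define $m\in(0,1]$ by*
$$H_2\Big(\frac{1-(1-2p)m}2\Big)-H_2(p)=(R-R_b)^+.\tag{23}$$
*With $\xi=1-2q$ and $\sinh2c=2m\xi/(1-\xi^2)$, the largest common exponent $E_{\sf FA}=E_{\sf MD}$ is*
$$F(m)=m\operatorname{artanh}(\xi\tanh c)-\tfrac12\log\big(1+(1-\xi^2)\sinh^2c\big).$$

*Proof.* Consider an input distribution $P$ with $|1-2P(1)|=m$. At $\theta=\frac12$, with $f$ taking the values $\pm2c$ and the appropriate sign, $\Psi$ is the displayed function of $c$. Its derivative vanishes at the stated $c$, so $\Phi_{1/2}(P,P)=F(m)$. Symmetry gives $a_{1/2}=b_{1/2}$, and Lemma 1(b) then gives $\Phi_\theta(P,P)\le F(m)$ for all $\theta$.

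We have $F'(m)=\operatorname{artanh}(\xi\tanh c)$. This is a concave increasing function of $c$, which is a concave increasing function of $m$, and both vanish at zero. Hence $F'(m)/m$ is nonincreasing, so $F$ is concave and increasing in $m^2$. The left side of (23) is concave and decreasing in $m^2$, by its power series.

Jensen's inequality applied to (5) and (6) now bounds the common exponent by $F(m)$. A uniform $U$ with $X=U\oplus\mathrm{Bern}(\frac{1-m}2)$ attains it. ∎

**A strong echo.** The hypothesis $\Gamma=0$ cannot be omitted from the exactness statement. Take the multiplicative state with $p>q$, $R=C$ and $R_b=0$. Lemma 1(b) with $V_1=p_1$ shows that $\mathcal R^*(0)$ allows only $E_{\sf FA}\le D_2(\frac12\|q)$.

Instead, use the code of [1], and declare state 1 if the message-aware test does so for some codeword. This does not increase missed detection, and multiplies the false alarm bound by at most $e^{nC}$. As $E_{\sf MD}\downarrow0$, the resulting false alarm exponent approaches
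$$\tfrac12D_2(1-q\|q)-C=D_2(\tfrac12\|q)+H_2(p)-H_2(q),$$
which is larger.

**Aligned channels.** Opposedness cannot be omitted either. Let the receiver be noiseless, $R_b=0$, and $p_s=\mathrm{BSC}(q_s)$ with $0<q_0<r<q_1<\frac12$. Draw a uniform random code, and declare state 0 when some codeword lies within distance $nr$ of $y^n$.

The false alarm probability is at most $e^{-nD_2(r\|q_0)}$. The mean missed detection probability is at most $e^{-nD_2(r\|q_1)}+e^{nR-nD_2(r\|1/2)}$. After expurgation, the exponents $(D_2(r\|q_0),D_2(r\|q_1))$ are thus achievable whenever
$$0<R<D_2(r\|\tfrac12)-D_2(r\|q_1).$$
They lie on the message-aware boundary. The strictness of (9), as in the proof of Corollary 1, excludes this tuple from $\mathcal R^*(0)$.

## IV. Conclusion

For opposed sensing channels with a weak echo, we have determined how the detection exponents depend on the data rate and the backhaul rate. In that regime an optimal detector never decodes: it adds up scores selected by the cloud center sent over the backhaul. For opposed channels and arbitrary receivers, the same formula is correct up to a shift $\Gamma$ of the backhaul rate.

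We have not determined the exact region for strong echoes or for channels that are not opposed. The last two examples show that a detector can then gain by searching the codebook, so a different formula is needed in general.

## Appendix A: Proof of Proposition 1

In case 1, $\Phi_\theta(P,P')$ depends on only one of its arguments, so (2) is an equality.

In case 2, relabel the outputs so that $d_0\le0\le d_1$. Take $\iota(P)=P(1)$ and $\varphi=f(1)-f(0)$. Then $\Psi=g_0(t,\varphi)+g_1(t',\varphi)$, where $t=P(1)$ and $t'=P'(1)$. The mixed derivatives of $g_0$ and $g_1$ are
$$-\theta(1-\theta)\big[V_0(1|1)-V_0(1|0)\big]\quad\text{and}\quad\theta(1-\theta)\big[V_1(1|1)-V_1(1|0)\big].$$
Tilting preserves odds ratios, so both are nonnegative.

We finish with the usual supermodularity argument [16]. Let $t\le r$ and $t'\le r'$, and let $\varphi_1,\varphi_2$ be optimal for $(t,r')$ and $(r,t')$. Assign the smaller of $\varphi_1,\varphi_2$ to $t$ and $t'$, and the larger to $r$ and $r'$. This does not decrease the sum of the two $g_0$ terms or of the two $g_1$ terms. The new total is at most $\Phi_\theta(t,t')+\Phi_\theta(r,r')$, which proves (2). ∎

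## Appendix B: Proof of Proposition 2

*Case 1.* Take $Z=X$.

*Case 2.* We use an exponential race, also known as the Gumbel-max construction [17]. Given $x$, let $T_{s,y}$ be independent exponential variables with rates $p_s(y|x)$. Let $Z$ consist of the two vectors $(T_{s,y}/\sum_{y'}T_{s,y'})_y$, for $s=0,1$. The minimizer of $T_{s,y}e^{-h(y)}$ over $y$ is a function of $Z$ and has law $V_s^h(\cdot|x)$. So this channel $G$ is an envelope.

Each of the two vectors has density
$$\frac{(|\mathcal Y|-1)!\,\prod_yp_s(y|x)}{\big(\sum_yp_s(y|x)z_y\big)^{|\mathcal Y|}}$$
on the simplex. The densities of $Z$ for two inputs therefore differ by at most a factor $K=k^{4|\mathcal Y|}$. For any input distributions $P,P'$,
$$D(PG\|P'G)\le\chi^2(PG\|P'G)\le\tfrac14(K-1)^2\|P-P'\|_1^2.$$
Pinsker's inequality gives $D(PW_s\|P'W_s)\ge\frac12\sigma^2\|P-P'\|_1^2$, which is at least as large by hypothesis. Averaging over $T$ with $P=P_{X|T}$ and $P'=P_X$ gives $\Gamma=0$.

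*Case 3.* Let $Z=X\log\kappa+N$, with $N$ standard logistic. An upper threshold test that outputs 1 with probability $b$ under $X=0$ does so with probability
$$a(b)=\frac{\kappa b}{1+(\kappa-1)b}$$
under $X=1$. A lower threshold test gives the same formula with $1/\kappa$. Mixing the two produces every positive binary channel with odds ratio in $[1/\kappa,\kappa]$, so this is an envelope. The $\chi^2$-divergence between its rows is
$$\int_0^1a'(b)^2\,db-1=\frac{(\kappa-1)^2}{3\kappa}.$$

We now use the concavity criterion of [18] and a comparison of symmetric channels similar to that in [19]. Consider a symmetric binary-input channel with densities $g_0,g_1$. Put $\vartheta=(g_1-g_0)/(g_1+g_0)$ and $\zeta=\vartheta^2/(1-\vartheta^2)$, and take expectations under $(g_0+g_1)/2$. Its mutual information $I(t)$ at input Bern($t$) satisfies
$$-I''(t)=\int\frac{(g_1-g_0)^2}{tg_1+(1-t)g_0}=4\,\mathsf E\frac{\zeta}{1+4t(1-t)\zeta}.$$
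At $t=0$, this shows that $4\mathsf E\zeta$ is the $\chi^2$-divergence between the rows.

For the BSC, $\zeta$ is constant and $4\zeta$ is the right side of (8). The integrand is concave and increasing in $\zeta$. Jensen's inequality and (8) therefore show that $I(X;\tilde Y_s)-I(X;Z)$ is concave in $t$. Since $I(T;Z)=I(X;Z)-I(X;Z|T)$, and likewise for $\tilde Y_s$, it follows that $\Gamma=0$. ∎
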